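# Random Knapsack without Densities or Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 0/1 knapsack problem with adversarial weights and independent, non-negative random profits. The known polynomial bounds on the expected number of Pareto-optimal fillings need a bounded density (or its integer analogue) and a finite mean. We prove a bound that holds for all distributions. It depends only on trimmed means and on the probabilities of intervals of one freely chosen length. It contains the optimal bound $O(\phi\mu n^2)$ for densities at most $\phi$ and means at most $\mu$, and it gives the exact order of growth for power laws with unbounded density or infinite mean.

For profits in $[0,1]$ perturbed by i.i.d. additive noise in $[0,1]$, we also prove a converse. The smoothed number of Pareto-optimal fillings is polynomial if and only if, for some constant $C$, every interval of length $n^{-C}$ has noise probability $O(\log n/n)$.

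Finally, we give an exact algorithm whose expected running time for a fixed capacity does not depend on the magnitudes of the profits. It is polynomial whenever each profit falls into each interval $[t,(1+n^{-C})t)$, $t>0$, with probability $O(\log n/n)$. Under the randomized Exponential Time Hypothesis, the threshold $\log n/n$ cannot be raised.

**Keywords**

knapsack problem, Pareto-optimal solutions, smoothed analysis, discrete noise, heavy tails

## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n$ items with weights $w_1,\dots,w_n>0$ and profits $p_1,\dots,p_n\ge 0$, together with a capacity $c\ge0$. For a vector $x$ and a set $S\subseteq[n]$ we write $x(S)=\sum_{i\in S}x_i$. The task is to maximize $p(S)$ subject to $w(S)\le c$. The problem is NP-hard, but instances containing some randomness tend to be easy.

Beier and Vöcking [3] explained this behavior. In their model, an adversary fixes the weights, and the profits are drawn independently from distributions with densities at most $\phi$ and means at most $\mu$. Their main theorem bounds the expected number of Pareto-optimal solutions by $O(\phi\mu n^4)$. Hence the algorithm of Nemhauser and Ullmann [12] takes expected time $O(\phi\mu n^5)$. For positive integer profits with point probabilities at most $\pi$, they obtain the analogous bound $O(\pi\mu n^4)$.

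The best known result is due to Beier, Röglin and Vöcking [2]; see also the journal version with Rösner [1] and the survey [13]. It lowers the number of solutions to $O(\phi\mu n^2)$ and the running time to $O(\phi\mu n^3)$. The bound on the number of solutions is tight [3, 5]. Extensions to several objectives and to higher moments [14, 10, 6] likewise assume bounded densities.

The exponent is therefore settled, but the hypotheses are restrictive in three ways.

First, they require randomness at every scale. An arbitrary number perturbed by a draw from a small finite set has no density. If one scales it to an integer, $\pi\mu$ can be exponential in the number of digits. Isolation lemmas [11, 4] give a fast algorithm with good probability in this situation. However, their failure probability does not tend to zero with the precision, so they do not bound the expected time. Even the square of a uniform random variable is excluded, since its density is unbounded.

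Second, the mean must be finite. Beier and Vöcking remark that this keeps Pareto distributions with parameter $a\le1$ out of reach of their method.

Third, $\phi$ and $\mu$ may be attained by different items. Their product is huge when the profits have very different magnitudes, even if each profit is very noisy on its own scale.

In this paper we remove all three restrictions. We also show that the condition which replaces them is necessary in the senses made precise below.

### 1.1 Dominating sets

We call $S\subseteq[n]$ *dominating* if $p(T)\le p(S)$ for every $T$ with $w(T)\le w(S)$. Equivalently, $S$ is optimal for some capacity. Let $q$ be the number of dominating sets.

Every Pareto-optimal set is dominating, and the two notions agree if no two sets have equal profit. As we allow atoms, ties cannot be ignored. Our upper bounds count all dominating sets, while our lower bounds exhibit dominating sets with pairwise different profits. Both therefore also apply to the number of points on the Pareto curve.

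The Nemhauser/Ullmann algorithm maintains a list of sets that increases strictly in weight and in profit. Initially it contains only $\emptyset$. To *insert* an item, the algorithm merges the list with a copy in which the item is added to every set. While merging, it deletes an entry whenever another remaining entry is at most as heavy and at least as profitable. Each entry is stored as a weight, a profit and a pointer to its predecessor. As in [3], additions and comparisons have unit cost, so an insertion takes time linear in the length of the list.

**Lemma 1 ([12], [3, Lemma 1]).** *Let $q_i$ be the number of dominating sets for the items $1,\dots,i$. The Nemhauser/Ullmann algorithm solves the knapsack problem in time $O(q_1+\dots+q_n)$.*

### 1.2 Our contribution

Throughout, the profits are independent and non-negative, and the weights and the capacity are fixed before the profits are drawn. We write $\log$ for the binary logarithm.

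- *Arbitrary distributions:* Suppose $p_i$ falls into each interval $[t,t+\varepsilon)$ with probability at most $\theta_i$. Let $m_i$ be the mean of $p_i$ after the top $\theta_i$ fraction of its distribution is replaced by zero. This number is always finite. In Section 2 we prove
$$\mathbf E[q]\le\Big(1+n+\frac1\varepsilon\sum_i m_i\Big)\prod_i(1+\theta_i).$$
The bound $O(\phi\mu n^2)$ is the special case $\varepsilon=1/(\phi n)$, $\theta_i=1/n$.

- *Distributions without a common scale:* Suppose instead that $p_i$ falls into each interval $[t,(1+\delta)t)$, $t>0$, with probability at most $\theta_i$, where $0<\delta\le1$. In Section 3 we solve the problem in expected time $O(n^2\delta^{-1}\prod_i(1+\theta_i))$, although $q$ may equal $2^n$. For example, the expected time is $O(n^3)$ for every collection of non-increasing densities on $(0,\infty)$.

- *Power laws:* For identically distributed profits whose density follows power laws near zero and near infinity, Section 4.1 determines the order of $\mathbf E[q]$ under the worst weights. For the Pareto distribution it is $\Theta(n^2\log n)$ if $a=1$ and $\Theta(n^{1+1/a})$ if $a<1$.

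- *Arbitrary noise:* In smoothed analysis [15], random noise is added to adversarial numbers. For profits in $[0,1]$ and any i.i.d. noise in $[0,1]$, Section 4.2 determines the logarithm of the smoothed number of dominating sets up to an absolute constant factor. This characterizes the noise distributions for which the number is polynomial.

- *Discrete distributions:* If arbitrary profits in $[0,1]$ receive uniform noise from $\{0,1/M,\dots,(M-1)/M\}$, the largest possible $\mathbf E[q]$ is $(1+1/M)^n$ up to a factor $O(nM)$. Thus $\lceil\log n\rceil$ random bits per item already give $O(n^2)$. For multiplicative noise with $M=o(n/\log n)$ values, the randomized Exponential Time Hypothesis rules out expected polynomial time for every exact algorithm. These results are in Section 5.

Both upper bounds come from one argument. We represent the profits by their quantiles, so that the event that $S$ is dominating becomes a subset of the unit cube. We translate this subset slightly in the direction of $S$. All translates lie in a slightly larger box, and only few of them can overlap at any point.

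The idea of moving the coefficients of an optimal set in its favor is taken from Ta-Shma's proof of the isolation lemma [16], which concerns uniform integer coefficients. Friedlander [7], building on work with Kubal, Plan and Scott, translates optimality cones under Gaussian noise. Both arguments bound the probability that a single optimum is isolated. We translate quantiles instead of values, which makes the argument apply to every distribution and trims the tails at no cost. We then count overlaps, which handles all capacities at once.

**Random weights and adversarial profits.** As observed in [3], a set is Pareto-optimal exactly if its complement is Pareto-optimal after weights and profits are interchanged. Hence the bound of Section 2 also holds for the number of Pareto-optimal sets with independent non-negative random weights and fixed positive profits.

## 2 Arbitrary distributions

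The *quantile function* of $p_i$ is
$$g_i(u)=\min\{t:\mathbf{Pr}[p_i\le t]\ge u\},\qquad 0<u<1.$$
It is finite and non-decreasing.

**Theorem 2.** *Let the weights be arbitrary, and let the profits be independent non-negative random variables. Let $\varepsilon>0$ and $\theta_1,\dots,\theta_n\in(0,1]$ satisfy $\mathbf{Pr}[t\le p_i<t+\varepsilon]\le\theta_i$ for all $i$ and $t$. Put $m_i=\int_0^{1-\theta_i}g_i(u)\,du$. Then*
$$\mathbf E[q]\le\Big(1+n+\frac1\varepsilon\sum_{i=1}^n m_i\Big)\prod_{i=1}^n(1+\theta_i).$$

Note that $m_i$ is finite and at most $\mathbf E[p_i]$. The bound does not increase when items are removed. By Lemma 1, the expected running time of the Nemhauser/Ullmann algorithm is therefore at most $O(n)$ times this bound.

### 2.1 Analysis

We first describe the translation argument in a form that we can use again in Section 3.

If $u$ is uniform on $(0,1)^n$, then $g(u)=(g_1(u_1),\dots,g_n(u_n))$ has the same distribution as the profit vector. Suppose that a Borel set $A_S$ of profit vectors is given for every $S\subseteq[n]$. Fix $\tau_1,\dots,\tau_n>0$ and let
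$$B=\prod_{i=1}^n(0,1+\tau_i).$$
For $v\in B$, let $v^S$ be obtained from $v$ by subtracting $\tau_i$ from coordinate $i$ for each $i\in S$. If $v^S\in(0,1)^n$, write $p^S=g(v^S)$. Define
$$\mathcal F(v)=\{S\subseteq[n]:\ v^S\in(0,1)^n\text{ and }p^S\in A_S\}.$$

**Lemma 3.** $\displaystyle\sum_{S\subseteq[n]}\mathbf{Pr}[p\in A_S]=\int_B|\mathcal F(v)|\,dv$.

*Proof.* The set $\{u\in(0,1)^n:g(u)\in A_S\}$ has volume $\mathbf{Pr}[p\in A_S]$. Adding $\tau_i$ to coordinate $i$ for all $i\in S$ translates it onto $\{v\in B:S\in\mathcal F(v)\}$. Sum over $S$. □

Fix $v\in B$. Let $D$ be the set of items that belong to some but not all members of $\mathcal F(v)$. For $k\in D$, both $v_k-\tau_k$ and $v_k$ lie in $(0,1)$. So we can define a low and a high profit,
$$x_k=g_k(v_k-\tau_k),\qquad y_k=g_k(v_k).$$
In the vector $p^S$, item $k\in D$ has profit $x_k$ if $k\in S$ and profit $y_k$ otherwise. Two members $S,T$ of $\mathcal F(v)$ differ only within $D$. Consequently,
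$$p^S(S)-p^S(T)=x(S\setminus T)-y(T\setminus S).\tag{1}$$
Every quantile function satisfies $\mathbf{Pr}[p_k<g_k(u)]\le u\le\mathbf{Pr}[p_k\le g_k(u)]$. Applying this at $v_k-\tau_k$ and at $v_k$ gives
$$\mathbf{Pr}[x_k\le p_k\le y_k]\ge\tau_k\qquad(k\in D).\tag{2}$$

*Proof of Theorem 2.* Choose any $\tau_i>\theta_i$, and let $A_S$ be the set of profit vectors for which $S$ is dominating. By Lemma 3, $\mathbf E[q]=\int_B|\mathcal F(v)|\,dv$. The following lemma bounds the integrand.

**Lemma 4.** *For every $v\in B$, we have $|\mathcal F(v)|\le 1+n+x(D)/\varepsilon$.*

*Proof.* Let $k\in D$. By (2) and $\tau_k>\theta_k$, the interval $[x_k,y_k]$ is not contained in $[x_k,x_k+\varepsilon)$. Thus $z_k:=x_k+\varepsilon$ satisfies $0<z_k\le y_k$.

Take distinct $S,T\in\mathcal F(v)$, named so that $w(T)\le w(S)$. The set $S$ is dominating under $p^S$, so (1) yields
$$x(S\setminus T)\ge y(T\setminus S).\tag{3}$$
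The set $S\setminus T$ is non-empty, since otherwise the left side of (3) would be zero and the right side positive. Hence
$$z(S\cap D)-z(T\cap D)=z(S\setminus T)-z(T\setminus S)\ge\varepsilon+x(S\setminus T)-y(T\setminus S)\ge\varepsilon .$$
The numbers $z(S\cap D)$, $S\in\mathcal F(v)$, are therefore at least $\varepsilon$ apart. All of them lie in $[0,z(D)]$, and $z(D)\le x(D)+n\varepsilon$. □

An item $k$ can belong to $D$ only if $\tau_k<v_k<1$. Its contribution to $\int_Bx(D)\,dv$ is thus zero if $\tau_k\ge1$, and otherwise at most
$$\int_{\tau_k}^1g_k(v_k-\tau_k)\,dv_k\cdot\prod_{j\ne k}(1+\tau_j)\le m_k\operatorname{vol}(B).$$
It follows that
$$\mathbf E[q]\le\Big(1+n+\frac1\varepsilon\sum_km_k\Big)\prod_k(1+\tau_k).$$
Letting each $\tau_k$ decrease to $\theta_k$ proves Theorem 2. □

The weights were used only to name $S$ and $T$. So the theorem remains true for an arbitrary fixed family of feasible sets with an arbitrary fixed weight function.

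### 2.2 Applications

**Corollary 5.** *Let $0<\alpha\le1$. Suppose each profit has mean at most $\mu$ and, for every $\varepsilon>0$, falls into each interval of length $\varepsilon$ with probability at most $\phi\varepsilon^\alpha$. Then*
$$\mathbf E[q]\le e\big(1+n+\mu n(\phi n)^{1/\alpha}\big).$$
*It suffices that $\mu$ bounds the trimmed means $\int_0^{1-1/n}g_i(u)\,du$.*

*Proof.* Take $\varepsilon=(\phi n)^{-1/\alpha}$ and $\theta_i=1/n$. □

A non-negative variable with density at most $\phi$ has mean at least $1/(2\phi)$. So the case $\alpha=1$ includes the bound $O(\phi\mu n^2)$. Smaller $\alpha$ covers unbounded densities and singular distributions. For instance, the Cantor distribution has $\alpha=1/\log3$, which gives $\mathbf E[q]=O(n^{1+\log 3})$.

For $\pi\le1/n$, the next corollary improves the bound $O(\pi\mu n^4)$ of [3, Theorem 12].

**Corollary 6.** *Suppose the profits are positive integers with means at most $\mu$ and point probabilities at most $\pi\le1/n$. Then $\mathbf E[q]=O(\pi\mu n^2)$.*

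*Proof.* Take $\theta_i=1/n$ and $\varepsilon=\lfloor1/(\pi n)\rfloor\ge1/(2\pi n)$, and use $\pi\mu\ge1/2$. □

## 3 Distributions without a common scale

Let $w_i=3^i$ and let $p_i$ be uniform on $[3^i,2\cdot3^i]$. Each profit exceeds the sum of all earlier ones, so all $2^n$ sets are dominating. No enumeration of the Pareto curve can be efficient here. For a given capacity, however, a small part of the curve suffices.

The *sorted algorithm* discards the items of profit zero and inserts the others in order of decreasing profit, breaking ties in favor of smaller indices. After each insertion it prunes the list in two steps.

1. Delete all sets of weight greater than $c$.
2. Let $P$ be the largest profit in the remaining list, and let $R$ be the total profit of the items not yet inserted. Delete all sets of profit less than $P-R$.

At the end it returns the most profitable set in the list. Pruning by such bounds is a standard device in knapsack algorithms; see [9]. The algorithm is deterministic and needs no knowledge of the distributions.

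**Theorem 7.** *The sorted algorithm always returns an optimal solution. Let the weights and the capacity be fixed, and let the profits be independent and non-negative. Suppose $0<\delta\le1$ and $\mathbf{Pr}[t\le p_i<(1+\delta)t]\le\theta_i$ for all $i$ and all $t>0$. Then the expected running time is*
$$O\Big(\frac{n^2}{\delta}\prod_{i=1}^n(1+\theta_i)\Big).$$

### 3.1 Analysis

Call a set *feasible* if its weight is at most $c$. Let $\operatorname{opt}(H)$ be the largest profit of a feasible subset of $H$. Say that $S$ *covers* $T$ if $w(S)\le w(T)$ and $p(S)\ge p(T)$.

**Lemma 8.** *Consider the pruned list after the items in $H$ have been inserted, and let $R=p([n]\setminus H)$.*

*(a) Every feasible $T\subseteq H$ with $p(T)\ge\operatorname{opt}(H)-R$ is covered by a set in the list.*

*(b) Every set $S$ in the list is feasible and has $p(S)\ge\operatorname{opt}(H)-R$. Moreover, $p(T)\le p(S)$ for all $T\subseteq H$ with $w(T)\le w(S)$.*

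*Proof.* Both statements hold for $H=\emptyset$. We prove (a) by induction. Let $i$ be the last item inserted, and let $T$ be as in (a). Then
$$p(T\setminus\{i\})\ge\operatorname{opt}(H\setminus\{i\})-(R+p_i).$$
So the previous list contains a set $S$ covering $T\setminus\{i\}$. One of $S$ and $S\cup\{i\}$ covers $T$, and hence so does some entry of the merged list. This entry is feasible and has profit at least $\operatorname{opt}(H)-R\ge P-R$. It therefore survives the pruning.

Applying (a) to an optimal subset of $H$ shows that $P=\operatorname{opt}(H)$. This gives the first sentence of (b). Now suppose $T\subseteq H$ has $w(T)\le w(S)$ and $p(T)>p(S)$. By (a), some entry covers $T$. This entry is at most as heavy as $S$ and more profitable, which is impossible in a strictly increasing list. □

*Proof of Theorem 7.* Correctness follows from Lemma 8(a). Sorting takes time $O(n\log n)$. Fix an item $i$, and let $L_i$ be the length of the list just before $i$ is inserted, with $L_i=0$ if $p_i=0$. It suffices to show
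$$\mathbf E[L_i]\le(1+n/\delta)\prod_k(1+\theta_k).\tag{4}$$

If $p_i>0$, the items inserted before $i$ form the set
$$H(p)=\{k:\ p_k>p_i,\text{ or }p_k=p_i\text{ and }k<i\}.$$
The other items have total profit at most $np_i$. Let $A_S$ consist of all profit vectors $p$ such that $p_i>0$, the set $S$ is a feasible subset of $H(p)$, and every $T\subseteq H(p)$ satisfies
$$w(T)\le w(S)\ \Rightarrow\ p(T)\le p(S),\qquad\quad w(T)\le c\ \Rightarrow\ p(T)\le p(S)+np_i.\tag{5}$$
By Lemma 8(b), $\mathbf E[L_i]\le\sum_S\mathbf{Pr}[p\in A_S]$. We apply Lemma 3 with arbitrary $\tau_k>\theta_k$.

Fix $v$ with $\mathcal F(v)\neq\emptyset$. No member of $\mathcal F(v)$ contains $i$. So item $i$ has the same profit $s=g_i(v_i)>0$ in all vectors $p^S$, $S\in\mathcal F(v)$.

Each $k\in D$ belongs to some member $S$, and $S\subseteq H(p^S)$. Hence $x_k\ge s$. By (2), the interval $[x_k,y_k]$ is not contained in $[x_k,(1+\delta)x_k)$. Therefore
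$$y_k\ge x_k+\delta s.\tag{6}$$

Next, any two members $S,T$ satisfy $T\subseteq H(p^S)$. Indeed, $T\subseteq H(p^T)$, and passing from $p^T$ to $p^S$ lowers no profit in $T$ and leaves the profit of $i$ unchanged. Thus (5) may be applied to any ordered pair of members.

Let $S\ne T$ be members with $w(T)\le w(S)$. The first part of (5) for $p^S$, together with (1), gives inequality (3). As before, $S\setminus T\ne\emptyset$. With (6) we obtain
$$y(S\setminus T)-y(T\setminus S)\ge\delta s.$$
The second part of (5) for $p^T$, together with (1), gives
$$y(S\setminus T)-y(T\setminus S)\le y(S\setminus T)-x(T\setminus S)=p^T(S)-p^T(T)\le ns.$$
So any two of the numbers $y(S\cap D)$, $S\in\mathcal F(v)$, differ by at least $\delta s$ and at most $ns$. Hence $|\mathcal F(v)|\le1+n/\delta$. Integrating over $B$ and letting $\tau_k$ decrease to $\theta_k$ proves (4). □

The derivation of (3) in this proof is valid for all positive $\tau_k$, and (3) is the only property of the sets $A_S$ used in Lemma 4. So $\mathbf E[L_i]$ also obeys the bound of Theorem 2. The sorted algorithm therefore keeps all running time guarantees of Section 2.

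### 3.2 Applications

**Corollary 9.** *Suppose the profits have densities $f_i$ with $t f_i(t)\le\psi$ for all $t>0$, where $\psi\ge1$. Then the sorted algorithm takes expected time $O(\psi n^3)$.*

*Proof.* The interval $[t,(1+\delta)t)$ has probability at most $\psi\delta$. Take $\delta=1/(\psi n)$. □

Densities on $[0,1]$ that are bounded by $\phi$ satisfy the hypothesis with $\psi=\phi$. The hypothesis is preserved if each profit is multiplied by its own arbitrary positive constant. The example at the start of this section has $\psi=2$. Every non-increasing density on $(0,\infty)$ satisfies $tf(t)\le\int_0^tf\le1$. For such densities the expected time is $O(n^3)$, regardless of their scales, peaks and tails.

**Corollary 10.** *Suppose $p_i$ has density at most $\phi_i$ and mean $\mu_i$. Then the sorted algorithm takes expected time $O(n^4\max_i\phi_i\mu_i)$.*

*Proof.* Let $\psi=\max_i\phi_i\mu_i\ge1/2$. By the density bound and Markov's inequality, $[t,(1+\delta)t)$ has probability at most $\min\{\phi_i\delta t,\mu_i/t\}\le\sqrt{\psi\delta}$. Take $\delta=1/(2\psi n^2)$. □

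## 4 Lower bounds

### 4.1 Power laws

We first show that the trimmed means and the scale $\varepsilon$ enter Theorem 2 in the right way.

**Theorem 11.** *Fix $0<\alpha\le1$ and $\beta>0$. Let all profits have the same fixed density $f$, with $f(t)=\Theta(t^{\alpha-1})$ on $(0,1]$ and $f(t)=\Theta(t^{-\beta-1})$ on $(1,\infty)$. Then the maximum of $\mathbf E[q]$ over all weights is $\Theta(n^{1/\alpha}\Lambda)$, where*
$$\Lambda=\begin{cases}n&\text{if }\beta>1,\\ n\log n&\text{if }\beta=1,\\ n^{1/\beta}&\text{if }\beta<1.\end{cases}$$
*For $\beta>1$ it is enough that $f(t)=O(t^{-\beta-1})$ on $(1,\infty)$.*

*Proof.* An interval of length $\varepsilon\le1$ has probability $O(\varepsilon^\alpha)$. So Theorem 2 applies with $\theta_i=1/n$ and $\varepsilon=\Theta(n^{-1/\alpha})$. Since $g_i(1-u)=O(u^{-1/\beta})$, we have
$$m_i=O\Big(\int_{1/n}^1u^{-1/\beta}\,du\Big)=O(\Lambda/n).$$
This proves the upper bound.

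For the lower bound we use the weights $w_i=2^i$, as in [3]. Let $\mu(t)=\int_0^t rf(r)\,dr$.

**Lemma 12.** *If integers $k<l$ satisfy $\sum_{j=k}^{l-1}2^j/\mu(2^j)\le n/4$, then $\mathbf E[q]\ge2^{l-k-1}$.*

*Proof.* Start with a budget $d\in[0,2^l]$ and scan the items in the order $n,n-1,\dots,1$. Whenever the current profit is at most the remaining budget, select the item and subtract its profit from the budget.

By the choice of weights, the selected set $U$ is the heaviest set of profit at most $d$. Any set lighter than $[n]\setminus U$ has a complement of profit greater than $d$, and is thus less profitable than $[n]\setminus U$. As all sets have different weights, $[n]\setminus U$ is dominating, and different sets obtained in this way have different profits.

Let $N_j$ count the steps that begin with a budget in $(2^j,2^{j+1}]$. In such a step, every profit of at most $2^j$ is selected. The current profit is independent of the current budget, so the budget drops by at least $\mu(2^j)$ in conditional expectation. The total drop over these steps is at most $2^{j+1}$. Therefore $\mathbf E[N_j]\le2^{j+1}/\mu(2^j)$, and
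$$\mathbf E[N_k+\dots+N_{l-1}]\le n/2.$$
If the final budget exceeds $2^k$, this sum equals $n$. So with probability at least $1/2$ we have $d\in[p(U),p(U)+2^k]$.

For fixed profits, the budgets $d$ with this property have total measure at most $2^kq$. Integrating over $d\in[0,2^l]$ gives $2^k\,\mathbf E[q]\ge2^l/2$. □

For $t\le1$ we have $\mu(t)=\Omega(t^{1+\alpha})$. So the terms with $j\le0$ in Lemma 12 sum to $O(2^{-k\alpha})$. For $t\ge1$, in the three cases for $\beta$, the function $\mu(t)$ is $\Omega(1)$, $\Omega(\log 2t)$ and $\Omega(t^{1-\beta})$, respectively. The terms with $j>0$ then sum to $O(2^l)$, $O(2^l/l)$ and $O(2^{l\beta})$.

For large $n$ we can thus choose $2^{-k}=\Theta(n^{1/\alpha})$ and $2^l=\Theta(\Lambda)$ so that each of the two partial sums is at most $n/8$. Lemma 12 now gives the lower bound of Theorem 11. □

The Pareto distribution with tail function $(1+t)^{-a}$ is the case $\alpha=1$, $\beta=a$. The square of a uniform variable on $[0,1]$ and the square of a standard Gaussian have $\alpha=1/2$. For both, the answer is $\Theta(n^3)$.

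### 4.2 Arbitrary noise

Let $\nu$ be any probability distribution on $[0,1]$. An adversary chooses the weights and numbers $a_1,\dots,a_n\in[0,1]$. The profits are $p_i=a_i+\xi_i$, where the $\xi_i$ are drawn independently from $\nu$. Let $q^*(n,\nu)$ be the supremum of $\mathbf E[q]$ over the adversary's choices, and let
$$Q_\nu(\varepsilon)=\sup_t\nu([t,t+\varepsilon)).$$

**Theorem 13.** *Let $h$ be the largest integer $h\ge0$ with $nQ_\nu(2^{-h})\ge h$. Then*
$$\max\Big\{n+1,\ \frac{(4/3)^{\lfloor h/2\rfloor}}{n+1}\Big\}\le q^*(n,\nu)\le17\,n\,(2e)^h .$$
*In particular, $\log q^*(n,\nu)=\Theta(h+\log(n+1))$, with constants independent of $\nu$.*

*Proof.* Note that $h$ exists and is at most $n$. For the upper bound, apply Theorem 2 with $\varepsilon=2^{-h-1}$ and $\theta_i=Q_\nu(\varepsilon)<(h+1)/n$. As $m_i\le2$, we obtain
$$\mathbf E[q]\le(1+n+4n2^h)\,e^{h+1}\le17n(2e)^h.$$

The lower bound $n+1$ follows by taking $a_i=w_i=1$. For the other lower bound we may assume that $r=\lfloor h/2\rfloor\ge1$. Choose $s$ such that $J=[s-2^{-h},s)$ has $\nu(J)\ge h/(2n)$. Then $s>0$. Divide the items into $r$ groups of at least $n/(2r)$ items each. For an item $i$ in group $j\in[r]$, set
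$$a_i=2^{-j},\qquad w_i=2^{-j}+s.$$
Thus $p_i-w_i=\xi_i-s$.

From every group containing an item with $\xi_i\in J$, pick one such item. Let $Z$ be the set of picked items. The groups contribute independently, each with probability at least $1-e^{-h/(4r)}\ge1-e^{-1/2}>1/3$. Hence $\mathbf E[2^{|Z|}]\ge(4/3)^r$.

Let $G=\{i:\xi_i\ge s\}$ and $\Gamma=p(G)-w(G)$. Every set $S$ satisfies $p(S)\le w(S)+\Gamma$. For $X\subseteq Z$, put $c_X=w(G\cup X)$. The set $G\cup X$ has profit at least $c_X+\Gamma-r2^{-h}$. So the optimal profit for capacity $c_X$ lies in
$$[\,c_X+\Gamma-r2^{-h},\ c_X+\Gamma\,].$$

For distinct subsets of $Z$ of the same cardinality, the capacities differ by at least $2^{-r}>r2^{-h}$. Their intervals are disjoint, so they give dominating sets with different profits. Some cardinality is shared by at least $2^{|Z|}/(n+1)$ subsets. Taking expectations proves the lower bound.

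Multiplying the two lower bounds gives $q^*(n,\nu)^2\ge(4/3)^{\lfloor h/2\rfloor}$, and the last assertion follows. □

**Corollary 14.** *For distributions $\nu_2,\nu_3,\dots$ on $[0,1]$, the quantity $q^*(n,\nu_n)$ is polynomially bounded if and only if there is a constant $C>0$ with*
$$Q_{\nu_n}(n^{-C})\le\frac{C\log n}{n}\qquad\text{for all }n\ge2 .$$

*Proof.* By Theorem 13, polynomial growth is equivalent to $h=O(\log n)$. If $h+1\le C\log n$, then $Q_{\nu_n}(n^{-C})\le Q_{\nu_n}(2^{-h-1})<(h+1)/n$, which gives the condition. Conversely, under the condition, $h>C\log n$ would imply $nQ_{\nu_n}(2^{-h})\le C\log n<h$. This contradicts the definition of $h$. □

## 5 Discrete distributions

We finally ask how many random bits per item are needed. In this section, $j_1,\dots,j_n$ are independent and uniform on $\{0,\dots,M-1\}$.

### 5.1 Additive noise

**Theorem 15.** *Let $p_i=a_i+j_i/M$ with arbitrary real $a_i\in[0,1]$. For all weights,*
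$$\mathbf E[q]\le(1+n+2nM)(1+1/M)^n.$$
*For suitable $a_i$ and weights, $\mathbf E[q]\ge(1+1/M)^n$.*

*Proof.* The upper bound is Theorem 2 with $\varepsilon=\theta_i=1/M$.

For the lower bound let $a_i=w_i=2^{-i}$. Every set containing all items with $j_i>0$ maximizes $p(S)-w(S)$ and is therefore dominating. There are $2^{|\{i:\,j_i=0\}|}$ such sets, and their profits are pairwise different. Their expected number is $(1+1/M)^n$. □

Thus the product in Theorem 2 has the correct base. With one random bit per item, the worst expected number of dominating sets is $1.5^n$ up to a factor $O(n)$. With $M=\lceil n/\log n\rceil$ it is polynomial.

### 5.2 Multiplicative noise

Now let $p_i=(2M-j_i)\,a_i$, where the $a_i$, the weights and the capacity are arbitrary positive integers. Theorem 7 applies with $\delta=1/(2M)$ and $\theta_i=1/M$. It gives an expected number of $O(n^2Me^{n/M})$ additions and comparisons, which is polynomial for $M=\lceil n/\log n\rceil$.

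We show that no algorithm can do with asymptotically fewer noise values. We assume the randomized Exponential Time Hypothesis. By the sparsification lemma [8], it can be stated as follows. There is $\gamma>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas in time $O(2^{\gamma\ell})$, where $\ell$ is the number of variables plus the number of clauses.

**Theorem 16.** *Let $M=M(n)\ge1$ be an integer computable in time polynomial in $n$, with $M(n)=o(n/\log n)$. Under the randomized Exponential Time Hypothesis, no exact knapsack algorithm has expected running time polynomial in the input length on all random instances of the above form.*

*Proof.* Suppose there is such an algorithm, and consider a formula of size $\ell$. We use a variant of the textbook reduction to subset sum that tolerates repeated numbers.

Introduce one coordinate for each variable, and two coordinates $K,K'$ for each clause $K$. Define at most $3\ell$ vectors and a target as follows, with all other entries zero.

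- Each literal has a vector with a $1$ at its variable and at every clause $K$ containing it.
- For each clause $K$ and each $b\in\{0,1,2\}$, there is a vector with $b$ at $K$ and $1$ at $K'$.
- The target has $1$ at every variable, $3$ at every $K$, and $1$ at every $K'$.

If the formula is satisfiable, the target is a sum of these vectors without repetition. Conversely, any representation of the target, even with repetitions allowed, uses exactly one literal per variable and exactly one vector of the second kind per clause. The chosen literals then satisfy every clause.

Choose an integer $C$ with $(1-e^{-C})^3\ge2^{-\gamma/2}$. Let $n\ge2$ be the smallest integer with $n\ge3C\ell M(n)$. Since $n/M(n)=\omega(\log n)$, we have $n=2^{o(\ell)}$. Assign a vector to each of $n$ items so that every vector is used at least $CM$ times. Let $a_i$ be the vector of item $i$ read as an integer in base $2n+1$, and let $A$ be the target read in the same way. No carries occur in any subset sum. Set $w_i=2Ma_i$ and $c=2MA$. The instance has length polynomial in $n$.

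We have $p_i\le w_i$, with equality exactly if $j_i=0$. Hence the optimal profit equals $c$ exactly if some set $S$ of items with $j_i=0$ has $a(S)=A$. For an unsatisfiable formula this never happens. For a satisfiable formula it happens whenever every vector has an item with $j_i=0$. The probability of this event is at least
$$(1-e^{-C})^{3\ell}\ge2^{-\gamma\ell/2}.$$

Solve $\lceil2\cdot2^{\gamma\ell/2}\rceil$ independently drawn instances, and accept if one of them has optimal profit $c$. The error probability is at most $e^{-2}$, and the expected time is $2^{\gamma\ell/2+o(\ell)}$. By Markov's inequality, stopping after $2^{\gamma\ell}$ steps adds only $o(1)$ to the error. This contradicts the hypothesis. □
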